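# Sharp Consistency-Preserving Upgrades of Bayesian Network Scores for Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a Bayesian network (BN) from a relational database requires a criterion for choosing edges. Schulte and Gholami proposed a method that upgrades any i.i.d. score to relational data, and stated that it preserves local consistency. We show that this fails under subgraph sampling: their upgrade of BIC can add a redundant edge with probability tending to one. We then prove stronger guarantees for a different upgrade, the *median gain*, which uses only frequencies and treats the i.i.d. score as a black box. We determine exactly when it preserves local consistency. It also transfers finite-sample error bounds and almost sure consistency. The almost sure guarantee holds at $c$ times the number of disjoint groundings for every $c<1$, and fails for every $c>1$. A data-driven version attains, for each generating process, the largest order of sample size at which local consistency is preserved. For likelihood scores we give a closed-form single-model upgrade, whose error exponent for missing an edge is optimal among all locally consistent criteria.

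## 1 Introduction

The records of a relational database are dependent, because one individual takes part in many of them. Most model selection scores were designed for independent records. A general way to *upgrade* such scores, together with their guarantees, would make the theory of i.i.d. structure learning available for relational data.

The central guarantee is *local consistency* [Chickering and Meek, 2002]: with enough data, the score accepts each needed edge and rejects each redundant one. Theorem 1 of Schulte and Gholami [2017] states that their *normalized gain* preserves this property whenever database frequencies converge. Their method uses the number of groundings as the sample size. We show that this can overstate the evidence so much that the clause on redundant edges fails.

This paper determines how much of the i.i.d. theory can be transferred, and at what sample size. Our upgrade evaluates the i.i.d. gain on tables drawn from the database frequencies and returns the median. It assumes nothing about the form of the score.

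*Contributions.*

1. A necessary and sufficient condition for the median gain to preserve local consistency, under a general sampling scheme (Theorem 1).
2. Transfer of finite-sample and almost sure guarantees for every score, with sharp sample sizes. Populations may grow at unrelated rates, and self-relationships are allowed (Theorem 2).
3. A data-driven sample size of optimal order (Theorem 3).
4. The exact range of consistent likelihood penalties, and a decomposable, score-equivalent single-model score with optimal error exponent (Theorem 4).

*Paper Organization.* After related work and notation, we give the counterexample and define the new upgrades. We then state the consistency theorems. The appendices contain their proofs.

## 2 Related Work

*Relational Consistency.* The problem and the use of gain functions come from Schulte and Gholami [2017]. We know of no other general preservation theorem for relational BN scores. Jensen and Neville [2002] observed that linkage and autocorrelation reduce the effective sample size and bias feature selection. Kuželka et al. [2018] bound the estimation error of relational frequencies, and so bound their effective sample size from below. We follow them in using injective groundings.

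*Penalties and Dependence.* Rao and Scott [1981] correct tests of independence for clustering. Giving different BIC parameters different sample sizes goes back at least to Pauler [1998]. The iterated logarithm penalty is due to Hannan and Quinn [1979], and Slobodianik et al. [2009] prove strong consistency of a Bayesian BN score for i.i.d. data. Our exponent argument combines ideas from Markov order estimation [Finesso et al., 1996] and large deviations of U-statistics [Eichelsbacher and Löwe, 1995].

*Resampling.* Median aggregation of bootstrap outputs appears in Bühlmann [2003]. Shao [1996] obtains consistent selection with resamples of vanishing relative size. Our question is which resample sizes preserve the guarantees of *every* i.i.d. criterion.

*Exchangeable Arrays.* Our sampling model is the Aldous–Hoover model [Aldous, 1981]. Menzel [2021] and Le Minh [2026] study inference for array averages with unknown convergence rates. Our data-driven size uses a variance estimate in the same spirit. We also use the orthogonal decomposition and the averaging argument of Hoeffding [1948; 1963]. The iterated maximal inequality is due to Cairoli [1970], and Manole and Ramdas [2023] applied such inequalities to divergences. Lemma 3 combines the correlation argument of Dembo et al. [2001] with the second moment method.

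## 3 Background and Notation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

**Relational Data.** There are $s$ types of individuals. A database $\mathcal D$ contains $N_\tau$ individuals of type $\tau$ and the values of all functors on them. Each functor has a finite domain with at least two values. We write $N\to\infty$ for $\min_\tau N_\tau\to\infty$. The symbols $O$ and $O_P$ refer to this limit.

**Families and Frequencies.** The BN nodes are finitely many constant-free terms, such as $rating(\mathbb A,\mathbb B)$, whose arguments are population variables. Suppose that a set $T$ of nodes contains $k_\tau$ population variables of type $\tau$. A **grounding** assigns distinct individuals to these variables and yields a **row** of values for $T$. The **database frequency** $P_{\mathcal D}$ is the distribution of the row at a uniformly chosen grounding. The **disjoint sample size**

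$$n_T=\min_{\tau:\,k_\tau>0}\lfloor N_\tau/k_\tau\rfloor$$

is the largest number of groundings that share no individual. We assume $n_T\ge1$. Schulte and Gholami also count groundings with repeated individuals. The two frequencies agree if no type is repeated, and otherwise differ by $O(1/n_T)$.

Fix a candidate edge $Y\to X$, and let $Z$ be the current parents of $X$. Its **family** is $T=\{X,Y\}\cup Z$, with $K$ joint values. For a distribution $q$ on these values, $I(q)$ is the conditional mutual information of $X$ and $Y$ given $Z$. Under a generating distribution $p$, the edge is **needed** if $I(p)>0$ and **redundant** otherwise. We use two standard facts:

$$I(q)\le \mathrm{KL}(q\|p)\quad\text{if } I(p)=0, \tag{1}$$

$$\tfrac12\|q-p\|^2\le \mathrm{KL}(q\|p)\le \|q-p\|^2/p_{\min}\quad\text{if } q\ll p. \tag{2}$$

Here $q\ll p$ means that $q$ vanishes wherever $p$ does, and $p_{\min}$ is the least positive value of $p$.

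**Worlds.** A **world** has an infinite sequence of individuals of each type. Each individual $a$ of type $\tau$ has a latent variable $\xi_{\{a\}}\in[0,1]$ with law $\mu_\tau$. Each larger finite set $e$ of individuals has a uniform latent variable $\xi_e$. All these variables are independent. The value $f(a_1,\dots,a_r)$ of a functor is a fixed measurable function of

$$(\xi_{\{a_i:\,i\in J\}})_{\emptyset\ne J\subseteq\{1,\dots,r\}}.$$

The database consists of the first $N_\tau$ individuals of each type, and $p$ is the law of one row. Almost surely $P_{\mathcal D}\ll p$.

Subgraph sampling, with individuals drawn independently from a fixed relational structure, is the case where only the $\xi_{\{a\}}$ are used. Stochastic block models and graphon models are also worlds.

## 4 Multi-Relational Model Comparison

An **i.i.d. gain** $\Delta$ for the edge is any real function of the $K$ counts of a table of rows. A decomposable score supplies one, namely the score with the edge minus the score without it. A gain **errs** if it is $\le0$ for a needed edge or $\ge0$ for a redundant edge.

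**The Normalized Gain.** Up to a positive constant, the normalized BIC gain is

$$I(P_{\mathcal D})-\frac{d\ln n^+}{2n^+}, \tag{3}$$

where $d$ is the number of added parameters and $n^+=\prod_\tau N_\tau^{k_\tau}$ [Schulte and Gholami, 2017, Table 2].

**Observation 4.1** *Under subgraph sampling, (3) can be positive for a redundant edge with probability tending to one.*

*Proof.* Sample $n$ users and $n$ movies. Each user $a$ has an independent fair sign $f(a)$, and each movie $b$ has an independent fair sign $\epsilon(b)$. Put $g(a,b)=f(a)\epsilon(b)$. Then $X=f(\mathbb A)$ and $Y=g(\mathbb A,\mathbb B)$ are independent under $p$, and $P_{\mathcal D}\to p$. Take $Z=\emptyset$.

A sign with mean $u$ has entropy $H_2(u)=\ln2-u^2/2+O(u^4)$. In terms of the sample means,

$$I(P_{\mathcal D})=H_2(\bar f\bar\epsilon)-H_2(\bar\epsilon)=\bar\epsilon^2/2+O_P(n^{-2}).$$

So $2nI(P_{\mathcal D})$ converges in law to $\chi^2_1$, while $2n$ times the penalty is $2(\ln n)/n\to0$. ∎

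The published proof applies the i.i.d. argument to grounding counts, which are not counts of independent rows. Some control of the fluctuations is unavoidable.

**Observation 4.2** *No gain errs only finitely often along every growing sequence of databases with convergent frequencies.*

*Proof.* Suppose that one does. Use one table with two binary attributes, and take dependent distributions $p_j$ that converge to an independent $p$. In stage $j$, append rows so that the counts of the first $t$ appended rows stay within a fixed constant of $tp_j$. Continued forever, this would make the frequencies converge to $p_j$. Hence we can end the stage, after at least one row, with a positive gain and frequencies within $1/j$ of $p_j$. The combined sequence has frequencies converging to $p$ and infinitely many errors. ∎

**The Median Gain.** Algorithm 1 defines our upgrade. Its output is a deterministic function of $P_{\mathcal D}$ and $m$.

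> **Algorithm 1: The median gain $\Delta^m(\mathcal D)$.**
>
> *Input:* database $\mathcal D$, family $T$, i.i.d. gain $\Delta$, integer $m\ge1$.
>
> 1. Compute $P_{\mathcal D}$ on $T$.
> 2. Let $\mathbf c$ have the multinomial distribution with parameters $m$ and $P_{\mathcal D}$.
> 3. Return the smallest median of $\Delta(\mathbf c)$.

*Motivation.* The normalized gain evaluates $\Delta$ at rescaled counts, that is, at the mean of $\mathbf c$. For general scores, changing the scale does not repair it. Appendix B proves the following.

**Observation 4.3** *There is a family for which no deterministic $m(N)\to\infty$ makes the upgrade $\Delta(mP_{\mathcal D})$ preserve local consistency in every world.*

We also consider the **disjoint gain** $\Delta^\circ(\mathcal D)$. It is the smallest median of $\Delta$ over the tables formed by $n_T$ disjoint groundings, chosen uniformly. It requires the database itself, and it equals $\Delta$ on single-table data.

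**A Data-Driven Size.** The **profile** $\mathbf r$ of a set of individuals lists how many it contains of each type. Write $\mathbf k=(k_\tau)$ and $N^{\mathbf r}=\prod_\tau N_\tau^{r_\tau}$. For a set $a$ of profile $\mathbf r\le\mathbf k$, let $P^a_{\mathcal D}$ be the frequency among the groundings that use all of $a$. Let $\hat\zeta_{\mathbf r}$ be the average of $\|P^a_{\mathcal D}-P_{\mathcal D}\|^2$ over these sets. Define

$$\hat V=N^{-\mathbf k}+\sum_{0\ne\mathbf r\le\mathbf k}\hat\zeta_{\mathbf r}N^{-\mathbf r},\qquad \hat m=\lceil1/\hat V\rceil. \tag{4}$$

**A Single-Model Likelihood Score.** Consider an i.i.d. score that subtracts $\lambda(n)\ge0$ per parameter from the maximum log-likelihood. BIC has $\lambda(n)=\frac12\ln n$. For a set $W$ of nodes, let $d(W)=\prod_{v\in W}(|\mathrm{dom}(v)|-1)$. With $H_{\mathcal D}$ denoting the entropy of the database frequency, put

$$F(U)=H_{\mathcal D}(U)+\sum_{\emptyset\ne W\subseteq U}d(W)\frac{\lambda(n_W)}{n_W},$$

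$$S^\lambda(G,\mathcal D)=\sum_i\big[F(\mathrm{Pa}_i^G)-F(\mathrm{Pa}_i^G\cup\{X_i\})\big]. \tag{5}$$

Each interaction is thus charged at its own disjoint sample size. On a single table of $n$ rows, (5) is the i.i.d. score divided by $n$.

## 5 Theoretical Consistency Analysis

**Definition 1** *A gain is **locally consistent** if its error probability tends to zero as $N\to\infty$. It is **strongly locally consistent** if almost surely there is an $n_0$ such that it errs at no $N$ with $\min_\tau N_\tau\ge n_0$.*

The strong property also covers population sizes that are chosen while inspecting the data. For an i.i.d. gain applied to an infinite sequence of rows from $p$, write

$$\gamma_m=\Pr(\text{error on the first } m\text{ rows}),\qquad \Gamma_n=\Pr(\text{error for some } m\ge n).$$

The two properties then say that $\gamma_m\to0$ and $\Gamma_n\to0$. An upgrade **preserves** a property if it has the property whenever the i.i.d. gain has it at every distribution. Our positive results need it only at $p$. Except in statements about $\hat m$, the size $m=m(N)\to\infty$ is deterministic.

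**Theorem 1** *Take any sampling scheme with $P_{\mathcal D}\ll p$ and $P_{\mathcal D}\to p$ in probability. The median gain preserves local consistency if and only if*

$$m\,\mathrm{KL}(P_{\mathcal D}\|p)=O_P(1). \tag{6}$$

Call a family **linked** if its functors are distinct and the graph joining nodes that share a population variable is connected. Call a linked family **rich** if every domain has at least $\max_\tau2^{k_\tau}$ values. When no type is repeated, every connected family is rich. These conditions are used only for lower bounds.

**Theorem 2** *Parts 1–3 hold for every world, family and i.i.d. gain.*

1. *If $m=O(n_T)$, the median gain preserves local consistency. If $m<n_T/2$, then*
$$\Pr(\Delta^m\text{ errs})\le4(1-2m/n_T)^{1-K}\gamma_m.$$
2. *If $m\le c\,n_T$ with $c<1$, the median gain preserves strong local consistency. For a constant $C=C(c,p,s)$ and every $n$,*
$$\Pr(\Delta^m\text{ errs at some }N\text{ with }m(N)\ge n)\le C\,\Gamma_n.$$
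3. *The disjoint gain preserves both properties. It satisfies $\Pr(\Delta^\circ\text{ errs})\le2\gamma_{n_T}$ and*
$$\Pr(\Delta^\circ\text{ errs at some }N\text{ with }n_T\ge n)\le4^{s+1}\Gamma_n.$$
4. *These sizes are sharp for every rich family.*
   - *(a) If $m\ne O(n_T)$, the median gain fails to preserve local consistency in some world.*
   - *(b) If $m=\lfloor c\,n_T\rfloor$ with $c>1$, it fails to preserve strong local consistency in some world.*
   - *(c) If any upgrade method satisfies $\Pr(\text{error})\le C\gamma_m$ at a given $N$, for all gains and worlds, then $m\le(N_\tau+\log_2C)/k_\tau$ for every type in $T$.*

The idea behind Part 2 is as follows. If the median errs, a change of measure forces $P_{\mathcal D}$ to be far from $p$, and this has probability $O(\gamma_m)$. The bounds must then be summed over all scales, although nothing is known about the score. Lemma 3 shows that strong consistency by itself forces the required summability.

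The size $n_T$ protects against the worst world. In a given world, more may be possible.

**Theorem 3** *Fix a world and let $V=\mathbb E\|P_{\mathcal D}-p\|^2$. The median gain preserves local consistency in this world if and only if $mV=O(1)$. With the size $\hat m$ of (4), it preserves local consistency in every world. Unless $V$ is identically zero, both $\hat mV$ and $1/(\hat mV)$ are $O_P(1)$.*

So the size $n^+$ used by Schulte and Gholami is admissible exactly when $V=O(1/n^+)$, as with independent groundings. In that case $\hat m$ has the order of $n^+$.

**Theorem 4** *Let $\Pi(N)$ be a deterministic penalty, and consider the gain $I(P_{\mathcal D})-\Pi$.*

1. *The gain is locally consistent in every world if*
$$\Pi\to0\quad\text{and}\quad n_T\Pi\to\infty. \tag{7}$$
*For linked families, (7) is also necessary. The normalized BIC gain fails for every linked family with two or more population variables.*
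2. *The gain is strongly locally consistent in every world if $\Pi\to0$ and $\liminf n_T\Pi/\ln\ln n_T>1$. For rich families, this property fails in some world if $\limsup n_T\Pi/\ln\ln n_T<1$.*
3. *The score $S^\lambda$ is decomposable and score equivalent. If $\lambda(n)\to\infty$ and $\lambda(n)=o(n)$, its gains have the above form and satisfy (7). With probability tending to one, every maximizer is then an I-map of $p$, and no I-map entails strictly more independences. If also $\liminf\lambda(n)/\ln\ln n>1$, this holds almost surely for all large $N$.*
4. *Let $N_\tau/n\to\alpha_\tau\in(0,\infty)$, and fix a world in which the edge is needed. Under (7), $-n^{-1}\ln\Pr(\text{error})$ has a limit $R\in(0,\infty]$ that does not depend on $\Pi$. Every function of the database that is locally consistent in all worlds has $\limsup-n^{-1}\ln\Pr(\text{error})\le R$.*

## 6 Conclusion and Future Work

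The guarantees of an arbitrary i.i.d. BN score can be carried over to relational data, including its finite-sample and almost sure guarantees. In the worst case, the sample size that can be transferred is the number of disjoint groundings. For likelihood scores, a closed-form single-model score is enough.

We have not decided whether the median gain preserves strong consistency at exactly $c=1$. The disjoint gain does so, but it uses more than the frequencies. Theorems 2–4 concern a fixed world and a fixed set of nodes. Sparse limits, aggregate terms and empirical evaluation remain for future work.

## A Preservation Proofs (Theorem 1 and Theorem 2, Parts 1–3)

Let $\hat p_n$ be the empirical distribution of $n$ i.i.d. rows from $p$. We use Theorem I.3 of Agrawal [2020]:

$$\mathbb E\,e^{\theta n\mathrm{KL}(\hat p_n\|p)}\le(1-\theta)^{1-K}\qquad(0\le\theta<1). \tag{8}$$

**Lemma 1** *In every world, (8) remains true with $P_{\mathcal D}$ in place of $\hat p_n$ whenever $n_T\ge n$. Moreover,*

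$$\mathbb E\sup_{N:\,n_T\ge n}e^{\theta n\mathrm{KL}(P_{\mathcal D}\|p)}\le4^s(1-\theta)^{1-K}. \tag{9}$$

*Hence $\mathrm{KL}(P_{\mathcal D}\|p)=O_P(1/n_T)$, and almost surely*

$$\limsup_{N\to\infty}\frac{n_T\,\mathrm{KL}(P_{\mathcal D}\|p)}{\ln\ln n_T}\le1. \tag{10}$$

*Proof.* Split the individuals of each type in $T$ into consecutive groups of $k_\tau$. This gives an infinite sequence of disjoint groundings, whose rows are i.i.d. from $p$. Take $\hat p_n$ from this sequence.

Permuting individuals of one type preserves the law of the latent variables. Let $M_{\tau,j}$ average a random variable over the permutations of the first $j$ individuals of type $\tau$. This is conditional expectation given the invariant $\sigma$-field, which decreases with $j$. By Doob's inequality, the map $W\mapsto\sup_jM_{\tau,j}W$ at most doubles the $L^2$ norm of $W\ge0$. Put $M_N=M_{1,N_1}\cdots M_{s,N_s}$. The operators are monotone, so applying the inequality once for each type gives

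$$\mathbb E\big(\sup_NM_NW\big)^2\le4^s\,\mathbb EW^2. \tag{11}$$

Uniform permutations send a fixed grounding to a uniform one. Therefore $P_{\mathcal D}=M_N\hat p_n$ whenever $n_T\ge n$. The function $q\mapsto e^{t\mathrm{KL}(q\|p)}$ is convex for $t\ge0$, so Jensen's inequality and (8) give the first claim. Jensen's inequality and (11), with $W=e^{\theta n\mathrm{KL}(\hat p_n\|p)/2}$, give (9).

For (10), fix $a>1$ and choose $\theta<1<\rho$ with $\theta a>\rho$. Apply (9) with $n=\lceil\rho^j\rceil$. The probability that the ratio in (10) exceeds $a$ at some $N$ with $\rho^j\le n_T<\rho^{j+1}$ is $O(j^{-\theta a/\rho})$. This is summable, and the Borel–Cantelli lemma applies. ∎

**Lemma 2** *Suppose that $P_{\mathcal D}\ll p$ and $\Delta^m$ errs. Put $x=m\,\mathrm{KL}(P_{\mathcal D}\|p)$. Then $1\le4\gamma_me^{2x}$. For each $\eta>0$, also $1\le C_1\gamma_me^{(1+\eta)x}$, where $C_1$ depends only on $\eta$ and $p$.*

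*Proof.* Write $q=P_{\mathcal D}$, and let $\mathcal E$ be the set of $m$-row tables on which $\Delta$ has the wrong sign for $p$. Then $p^m(\mathcal E)=\gamma_m$. Since the median errs, $q^m(\mathcal E)\ge\frac12$. The data processing inequality gives

$$x\ge q^m(\mathcal E)\ln(1/\gamma_m)-\ln2,$$

which proves the first bound.

Let $b$ be the supremum of $u\ln^2u/(u\ln u-u+1)$ on $[0,1/p_{\min}]$. It is finite, because the ratio extends continuously to $u=0$ and $u=1$. Taking $u=q/p$ and averaging under $p$ shows that $\mathbb E_q\ln^2(q/p)\le b\,\mathrm{KL}(q\|p)$.

Under $q^m$, the log-likelihood ratio $\ln(q^m/p^m)$ thus has mean $x$ and variance at most $bx$. By Chebyshev's inequality it is at most $x+2\sqrt{bx}$ on a subset of $\mathcal E$ with $q^m$-probability at least $\frac14$. Hence $\gamma_m\ge\frac14e^{-x-2\sqrt{bx}}$. Finally, $2\sqrt{bx}\le\eta x+b/\eta$. ∎

**Lemma 3** *Fix $\rho>1$ and $n\ge1$. Let block $j$ consist of the integers $m\ge n$ with $\rho^j\le m<\rho^{j+1}$. Let $\bar\gamma_j$ be the maximum of $\gamma_m$ on this block, or zero if it is empty. For every i.i.d. gain,*

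$$\min\Big(1,\sum_j\bar\gamma_j\Big)\le(1+b_\rho)\Gamma_n,\qquad b_\rho=\sum_{i\in\mathbb Z}\rho^{(1-|i|)/2}.$$

*Proof.* Let $A_m$ indicate an error on the first $m$ rows. It is a symmetric function of these rows. Let $m\le m'$. The Hoeffding decomposition of $A_{m'}$ gives numbers $v_r\ge0$ with $\mathrm{Var}\,A_{m'}=\sum_{r\ge1}\binom{m'}rv_r$ and

$$\mathrm{Var}\,\mathbb E[A_{m'}\mid\text{first }m\text{ rows}]=\sum_{r\ge1}\binom mrv_r\le\frac m{m'}\mathrm{Var}\,A_{m'}.$$

By Cauchy–Schwarz, $\mathrm{Cov}(A_m,A_{m'})\le\sqrt{(m/m')\gamma_m\gamma_{m'}}$.

Choose a maximizer $m_j$ in each of finitely many nonempty blocks. Put $A=\sum_jA_{m_j}$ and $\sigma=\mathbb EA$. Then

$$\mathrm{Var}\,A\le\sum_{j,j'}\rho^{(1-|j-j'|)/2}\sqrt{\bar\gamma_j\bar\gamma_{j'}}\le b_\rho\sigma.$$

If $\sigma>0$, it follows that

$$\Gamma_n\ge\Pr(A>0)\ge\frac{\sigma^2}{\mathbb EA^2}\ge\frac\sigma{\sigma+b_\rho}\ge\frac{\min(1,\sigma)}{1+b_\rho}.$$

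Now let the set of blocks increase. ∎

**Proof of Theorem 1.** *Sufficiency.* If $\gamma_m\to0$ and (6) holds, then $4\gamma_me^{2x}\to0$ in probability. By Lemma 2 the error probability tends to zero. This argument also allows a data-dependent $m\to\infty$.

*Necessity.* Suppose that (6) fails. By (2), $m\|P_{\mathcal D}-p\|^2$ is not $O_P(1)$. Since $P_{\mathcal D}\to p$, there are $\delta>0$ and sizes $N^{(j)}\to\infty$, with $m_j=m(N^{(j)})$ strictly increasing, such that at $N^{(j)}$

$$\Pr\big(2j/\sqrt{m_j}\le\|P_{\mathcal D}-p\|\le1/j\big)\ge\delta. \tag{12}$$

The BIC gain is locally consistent at every distribution, by (1) and (8). Modify it to have the wrong sign for $p$ on the tables of size $m_j$ whose frequency $q$ satisfies

$$j/\sqrt{m_j}\le\|q-p\|\le2/j.$$

An empirical distribution of $m$ independent rows has mean squared error at most $1/m$. So these tables have probability at most $j^{-2}$ under $p$. Their probability also tends to zero under every other distribution. The modified gain is therefore locally consistent everywhere.

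On the event in (12), a resample lies within $j/\sqrt{m_j}$ of $P_{\mathcal D}$ with probability at least $1-j^{-2}$, and it is then one of the modified tables. Thus the median errs with probability at least $\delta$ for every $j\ge2$. ∎

**Proof of Theorem 2, Part 1.** The first claim follows from Lemma 1 and Theorem 1. By Lemma 2, the error probability is at most $4\gamma_m\mathbb Ee^{2m\mathrm{KL}(P_{\mathcal D}\|p)}$. Apply Lemma 1 with $n=n_T$ and $\theta=2m/n_T$.

**Part 2.** Choose $\eta>0$ and $\rho>1$ with $\theta=(1+\eta)\rho c<1$. Put $n_j=\lceil\rho^j/c\rceil$. If $m(N)$ lies in block $j$, then $n_T\ge n_j$ and $(1+\eta)m\le\theta n_j$. By Lemma 2, an error at any such $N$ implies

$$1\le C_1\bar\gamma_j\sup_{N:\,n_T\ge n_j}e^{\theta n_j\mathrm{KL}(P_{\mathcal D}\|p)}.$$

By (9), this has probability at most $C_2\bar\gamma_j$, where $C_2=C_14^s(1-\theta)^{1-K}\ge1$. The probability of an error in some block is therefore at most

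$$C_2\min\Big(1,\sum_j\bar\gamma_j\Big)\le C_2(1+b_\rho)\Gamma_n.$$

If $\Gamma_n\to0$, then almost surely errors occur only at bounded values of $m(N)$. Since $m(N)\to\infty$, this is strong local consistency.

**Part 3.** Define $A_m$ on the disjoint groundings of Lemma 1. An error of $\Delta^\circ$ implies $M_NA_{n_T}\ge\frac12$, so Markov's inequality gives the first bound. Put $W=\sup_{m\ge n}A_m$. An error with $n_T\ge n$ implies $M_NW\ge\frac12$. Since $\mathbb EW^2=\Gamma_n$, (11) gives the second bound. ∎

## B Sharpness Proofs (Theorem 2, Part 4)

**Parity Worlds.** Let $T$ be linked. Choose $\ell$ of its population variables $\mathbb B_1,\dots,\mathbb B_\ell$, all of one type $\tau$, where every domain has at least $2^\ell$ values. Use only $2^\ell$ values of each domain, and identify them with the group $\{\pm1\}^\ell$.

Take a spanning tree on the nodes. For each tree edge $t$, choose a population variable $\mathbb A_t$ shared by its ends, and give every individual of that type an independent uniform label $\eta_t\in\{\pm1\}^\ell$. Give every individual of type $\tau$ a further independent sign $\epsilon$ with mean $\beta$.

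The value of a node is the product of $\eta_t(\mathbb A_t)$ over its tree edges. In addition, for each $j$, one chosen node containing $\mathbb B_j$ has its $j$th coordinate multiplied by $\epsilon(\mathbb B_j)$. Because the functors are distinct, this defines a world.

At every grounding, the product of all node values is $(\epsilon(\mathbb B_1),\dots,\epsilon(\mathbb B_\ell))$. Given these signs, the row is uniform subject to this constraint. For $\beta\ne0$ the edge is needed, and $I(p)\to0$ as $\beta\to0$. For $\beta=0$ the nodes are independent and uniform.

Take $\beta=0$ and define $\psi(x)=\ell^{-1/2}\sum_{j\le\ell}\prod_{v\in T}x_{v,j}$. Let $\bar\epsilon$ be the mean of the $N_\tau$ sampled signs. Then

$$\mathbb E_{P_{\mathcal D}}\psi=\sqrt\ell\,\bar\epsilon,\qquad I(q)\ge\tfrac12(\mathbb E_q\psi)^2-O(\|q-p\|^3)\quad(q\ll p). \tag{13}$$

The identity holds because each $\mathbb B_j$ is uniform over the sampled individuals. For the inequality, let $\delta=\|q-p\|$ be small and put $\tilde q=q(z)q(x|z)q(y|z)$. The conditional means of the coordinates of $X$ and $Y$ are $O(\delta)$, so $\mathbb E_{\tilde q}\psi=O(\delta^2)$. Also $\mathbb E_{\tilde q}\psi^2=1+O(\delta)$. With $t=\mathbb E_q\psi=O(\delta)$, the variational inequality for relative entropy gives

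$$I(q)=\mathrm{KL}(q\|\tilde q)\ge t^2-\ln\mathbb E_{\tilde q}e^{t\psi}=t^2/2-O(\delta^3).$$

**Part 4(a).** Take a sequence $N\to\infty$ on which $m/n_T\to\infty$ and one type $\tau$ attains the minimum defining $n_T$. Use its parity world with $\ell=1$ and $\beta=0$. By the central limit theorem, $m\bar\epsilon^2\to\infty$ in probability. By (2) and the identity in (13), condition (6) fails. Theorem 1 applies.

**Part 4(b).** Choose $1<a<c$. On tables of size $m\ge3$ with frequency $q$, let $\Delta=mI(q)-a\ln\ln m$. This i.i.d. gain is strongly locally consistent, by (1) and the single-table case of (10).

Use a parity world with $\ell=k_\tau$ and $\beta=0$. Give each type $\sigma$ the size $\max(1,k_\sigma)n$, so that $n_T=n$. Then $\sqrt\ell\,\bar\epsilon$ is the mean of $n$ i.i.d. centered variables of variance one. The law of the iterated logarithm and (10) give, almost surely,

$$\limsup_n\frac{n(\mathbb E_{P_{\mathcal D}}\psi)^2}{2\ln\ln n}=1,\qquad\|P_{\mathcal D}-p\|^2=O\Big(\frac{\ln\ln n}n\Big). \tag{14}$$

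With conditional probability at least $\frac34$, a resample $q$ lies within $2/\sqrt m$ of $P_{\mathcal D}$. Along a subsequence attaining the limit superior, (13) gives $mI(q)\ge(c-o(1))\ln\ln n$ for all such $q$. So the median is positive infinitely often, although the edge is redundant.

**Part 4(c).** Use $\ell=k_\tau$. Let $\Delta=1$ if in every row the product of the node values is the group identity, and $\Delta=-1$ otherwise. Then $\gamma_m=0$ for $\beta=1$, and $\gamma_m=2^{-k_\tau m}$ for $\beta=0$.

The upgrade must therefore be positive almost surely when $\beta=1$. The law of the database for $\beta=1$ is its law for $\beta=0$ conditioned on an event of probability $2^{-N_\tau}$. Hence $2^{-N_\tau}\le C2^{-k_\tau m}$. ∎

**Proof of Observation 4.3.** Take binary nodes $X=f(\mathbb A,\mathbb B)$ and $Y=g(\mathbb A,\mathbb B)$, with $Z=\emptyset$ and two populations of size $n$.

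*Case 1: $m/n$ is unbounded.* Use the world of Part 4(a) and the modified gain from the proof of Theorem 1, extended to real counts by the same rule. The rescaled counts give an error on the event in (12).

*Case 2: $m=O(n)$.* Let all functor values be independent fair signs. Then $m\|P_{\mathcal D}-p\|^2=O_P(m/n^2)=O_P(1/m)$. Modify BIC to be positive whenever $m\|q-p\|^2\le m^{-1/2}$. By the central limit theorem, this i.i.d. gain is still locally consistent. At the rescaled counts it errs with probability tending to one. ∎

## C Proof for the Data-Driven Size (Theorem 3)

Constants in this section may depend on the world.

**Decomposition.** For a set $e$ of profile $\mathbf k$, let $h(e)$ be the frequency over the groundings that use exactly $e$. Let $\mathcal F_a$ be generated by the $\xi_b$ with $b\subseteq a$. By exchangeability, $\bar h(a)=\mathbb E[h(e)\mid\mathcal F_a]$ is the same for all $e\supseteq a$. Put

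$$u(a)=\sum_{b\subseteq a}(-1)^{|a\setminus b|}\bar h(b).$$

Then $\bar h(a)=p+\sum_{\emptyset\ne b\subseteq a}u(b)$. Independence gives $\mathbb E[\bar h(a)\mid\mathcal F_b]=\bar h(a\cap b)$, so $\mathbb E[u(a)\mid\mathcal F_b]=0$ unless $a\subseteq b$. In particular, the $u(a)$ are orthogonal.

For sets $a$ of profile $\mathbf r$, let $\sigma^2_{\mathbf r}=\mathbb E\|u(a)\|^2$, and let $U_{\mathbf r}$ be the average of $u(a)$ over the database. Averaging $h(e)$ yields

$$P_{\mathcal D}-p=\sum_{0\ne\mathbf r\le\mathbf k}\prod_\tau\binom{k_\tau}{r_\tau}\,U_{\mathbf r},\qquad V\asymp\sum_{0\ne\mathbf r\le\mathbf k}\sigma^2_{\mathbf r}N^{-\mathbf r}. \tag{15}$$

If all $\sigma_{\mathbf r}$ vanish, then $P_{\mathcal D}=p$ and (6) holds for every size. Assume otherwise, so that $N^{-\mathbf k}=O(V)$.

**Deterministic Sizes.** A product of coordinates of $u(a_1),\dots,u(a_4)$ has mean zero if some individual lies in exactly one $a_i$. Among sets of profile $\mathbf r$, only $O(N^{2\mathbf r})$ quadruples remain. Thus $\mathbb E\|U_{\mathbf r}\|^4=O(N^{-2\mathbf r})$. Since $U_{\mathbf r}=0$ when $\sigma_{\mathbf r}=0$, we obtain $\mathbb E\|P_{\mathcal D}-p\|^4=O(V^2)$.

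By the Paley–Zygmund inequality, $\|P_{\mathcal D}-p\|^2\ge V/2$ with probability bounded away from zero. Together with Markov's inequality and (2), this shows that (6) is equivalent to $mV=O(1)$.

**The Estimate.** Fix $a$ of profile $\mathbf r$. We have

$$P^a_{\mathcal D}-\bar h(a)=\sum_{b\not\subseteq a}w_b\,u(b),$$

where $w_b$ is the fraction of the sets $e\supseteq a$ that contain $b$. If $b\setminus a$ has profile $\mathbf t$, then $w_b=O(N^{-\mathbf t})$, and there are $O(N^{\mathbf t})$ such sets $b$. By orthogonality,

$$\mathbb E\|P^a_{\mathcal D}-\bar h(a)\|^2=O\Big(\sum_{\mathbf r'\le\mathbf r}\ \sum_{0\ne\mathbf t\le\mathbf k-\mathbf r}\sigma^2_{\mathbf r'+\mathbf t}N^{-\mathbf t}\Big).$$

This is both $o(1)$ and $O(N^{\mathbf r}V)$. Orthogonality also shows that $\zeta_{\mathbf r}=\mathbb E\|\bar h(a)-p\|^2$ satisfies $\sigma^2_{\mathbf r}\le\zeta_{\mathbf r}=O(N^{\mathbf r}V)$. By the triangle inequality, $\mathbb E\hat\zeta_{\mathbf r}=O(N^{\mathbf r}V)$. Hence $\hat V=O_P(V)$.

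Next, $\hat\zeta_{\mathbf r}$ differs by $o(1)$ in $L^1$ from the average of $\|\bar h(a)-p\|^2$. That average converges in probability to $\zeta_{\mathbf r}$, since its terms are bounded and are independent for disjoint sets. So with probability tending to one, $\hat\zeta_{\mathbf r}\ge\sigma^2_{\mathbf r}/2$ for all $\mathbf r$. By (15), $V=O_P(\hat V)$.

This proves both bounds on $\hat mV$, and with them (6) for $\hat m$. Finally, $\hat m\to\infty$ because $\hat\zeta_{\mathbf r}\le2$. The sufficiency argument of Theorem 1 applies. ∎

## D Proofs for Likelihood Scores (Theorem 4)

**Part 1.** Assume (7). For a needed edge, the gain converges to $I(p)>0$. For a redundant edge, $I(P_{\mathcal D})=O_P(1/n_T)$ by (1) and Lemma 1, so the gain is negative with probability tending to one.

Conversely, suppose that $n_T\Pi\le b$ along a sequence $N\to\infty$, where $b>0$. Pass to a subsequence on which one type $\tau$ attains $n_T$, so that $N_\tau\le2k_\tau n_T$. In its parity world with $\ell=1$ and $\beta=0$, (13) gives

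$$2N_\tau I(P_{\mathcal D})\ge N_\tau\bar\epsilon^2-o_P(1).$$

The error probability is therefore at least $\Pr(\chi^2_1>4k_\tau b)-o(1)$. Thus $n_T\Pi\to\infty$ is necessary. If $\Pi\ge\delta>0$ along a sequence, a parity world with $0<I(p)<\delta$ gives error probability tending to one. So $\Pi\to0$ is necessary too.

For (3), with equal population sizes and at least two population variables, $n_T\Pi\to0$. Its error probability then tends to one. Counting groundings with repeated individuals changes $P_{\mathcal D}$ by $O(1/n_T)$ and leaves (13) valid, so the conclusion holds under either convention.

**Part 2.** Sufficiency follows from (1) and (10). In the world used for Theorem 2, Part 4(b), equations (13) and (14) give $\limsup nI(P_{\mathcal D})/\ln\ln n\ge1$ almost surely. This proves the negative claim.

**Part 3.** Decomposability is immediate from (5). Database frequencies are compatible with taking marginals, so the gain for $Y\to X$ is $I(P_{\mathcal D})-\Pi$ with

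$$\Pi=\sum_{\{X,Y\}\subseteq W\subseteq T}d(W)\frac{\lambda(n_W)}{n_W}.$$

This tends to zero and is at least $\lambda(n_T)/n_T$. Parts 1 and 2 therefore apply to each of the finitely many families.

An edge $Y\to X$ is *covered* if the other parents $Z$ of $X$ are exactly the parents of $Y$. The two nodes then contribute $F(Z)-F(Z\cup\{X,Y\})$, which is unchanged by reversing the edge.

We use Theorem 4 of Chickering [2002]: if every independence entailed by a DAG $G$ is entailed by a DAG $G'$, then $G'$ can be transformed into $G$, through DAGs, by covered reversals and edge additions. Equivalent DAGs have equally many edges, so only reversals occur between them. This proves score equivalence.

The limit of $S^\lambda(G,\mathcal D)$ is $-\sum_iH_p(X_i\mid\mathrm{Pa}^G_i)$. It is maximal exactly for I-maps, the DAGs whose entailed independences hold in $p$. Suppose that an I-map $G'$ entails strictly more independences than $G$. The transformation from $G'$ to $G$ passes through I-maps and includes an addition. Each added parent is a nondescendant of its child, so each added edge is redundant. Once no gain errs, $G'$ scores strictly higher than $G$.

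**Part 4.** For laws $\nu=(\nu_\tau)$, let $p_\nu$ be the row distribution in the world with each $\mu_\tau$ replaced by $\nu_\tau$. Define

$$L(\nu)=\sum_\tau\alpha_\tau\mathrm{KL}(\nu_\tau\|\mu_\tau),\qquad R=\inf\{L(\nu):I(p_\nu)=0\},$$

with $\inf\emptyset=\infty$.

*No criterion exceeds $R$.* Let $L(\nu)<\infty$ and $I(p_\nu)=0$. In the modified world, a locally consistent criterion is negative with probability tending to one. In that world, the log-likelihood ratio of the sampled latent variables is $nL(\nu)+o_P(n)$, by the law of large numbers. Changing measure, the criterion is negative in the original world with probability at least $e^{-nL(\nu)-o(n)}$. This proves the upper bound.

An error of our gain forces $\mathrm{KL}(P_{\mathcal D}\|p)$ to stay away from zero. By Lemma 1 this has exponentially small probability, so $R>0$.

*The gain attains $R$.* Fix $0<b<R$ and put $\mathcal K=\{\nu:L(\nu)\le b\}$. As a set of tuples of densities, $\mathcal K$ is convex, closed and uniformly integrable. It is therefore weakly compact in $\prod_\tau L^1(\mu_\tau)$.

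Let $\phi$ be the conditional distribution of a row given the variables $\xi_{\{a\}}$ of its individuals. Then $p_\nu=\int\phi\,d\nu^\otimes$, where $\nu^\otimes=\bigotimes_\tau\nu_\tau^{\otimes k_\tau}$. Let $\phi_l$ be the conditional expectation of $\phi$ under $\mu^\otimes$ given the dyadic cells of level $l$, and put $\delta_l=\|\phi-\phi_l\|$. By martingale convergence and boundedness,

$$\Lambda_l(t)=\ln\mathbb Ee^{t\delta_l}\to0\quad(l\to\infty)$$

for each $t>0$. On $\mathcal K$, the divergence $\mathrm{KL}(\nu^\otimes\|\mu^\otimes)$ is at most a constant $C$. The variational inequality gives

$$\int\delta_l\,d\nu^\otimes\le(C+\Lambda_l(t))/t.$$

Hence $p_\nu$ is a uniform limit on $\mathcal K$ of polynomials in finitely many cell masses, and is weakly continuous. The set $\{p_\nu:\nu\in\mathcal K\}$ is compact, and $I$ is positive on it. Choose $\varepsilon>0$ such that $I\ge\varepsilon$ within distance $3\varepsilon$ of this set.

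Let $\hat\nu_\tau$ have the empirical cell frequencies at level $l$ and be proportional to $\mu_\tau$ within each cell. The average of $\phi_l$ over groundings is $p_{\hat\nu}+O(1/n)$. For large $n$ we have $\Pi<\varepsilon$, so an error requires one of three events.

*Case 1: The average of $\delta_l$ over groundings exceeds $\varepsilon$.* The averaging argument of Lemma 1 bounds the probability by $\exp(-n_T(t\varepsilon-\Lambda_l(t)))$. Choose $t$, and then $l$, so that this is at most $e^{-nb}$ for large $n$.

*Case 2: $\hat\nu\notin\mathcal K$.* There are polynomially many vectors of cell counts. Each has probability at most $\exp(-\sum_\tau N_\tau\mathrm{KL}(\hat\nu_\tau\|\mu_\tau))$. The total is at most $e^{-nb+o(n)}$.

*Case 3: $P_{\mathcal D}$ differs from the average of $\phi$ by more than $\varepsilon$.* Condition on all the $\xi_{\{a\}}$, so that this average is the mean of $P_{\mathcal D}$. For $2\le j\le\sum_\tau k_\tau$, there are $O(n^j)$ variables $\xi_e$ with $|e|=j$, and each changes $P_{\mathcal D}$ by $O(n^{-j})$. The squared changes sum to $O(n^{-2})$. The bounded differences inequality gives probability $e^{-\Omega(n^2)}$.

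The error probability is thus at most $e^{-nb+o(n)}$. Let $b\uparrow R$. ∎
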